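# Course Recommendation with Personal Dissimilarities: Minimax Regret and the Price of the Weak Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hou, Zhou, Xu and Wu model course recommendation as a contextual bandit in which each student has a personal dissimilarity between courses and rewards are only weakly Lipschitz. We study how far their regret bound can be improved. Suppose rewards are Lipschitz in a context metric. For every finite catalog and every family of dissimilarities, we determine the minimax regret up to universal constants and an additive term of the order of the regret with two unrelated courses. We then show that the two modelling choices are costly when combined. First, on finite context sets our bound is attainable in polynomial time if the dissimilarity is shared or the rewards are Lipschitz. In general, unless NP = RP, for each horizon T every polynomial-time learner has regret at least T/2 on some system whose minimax regret is at most 2. Second, for uniform contexts, rewards of smoothness α > 1 in the context, and personal dissimilarities of a given positive dimension, we find the worst-case regret up to constants. With at least three context features and large α, it is polynomially larger than under the Lipschitz condition.**

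***Index Terms*—course recommendation, contextual bandits, weak Lipschitz condition, minimax regret, computational hardness**

## I. Introduction

An online learning platform offers far more courses than it can test on any one kind of student. It must therefore use feedback on one course to judge others. Which courses are alike depends on who takes them: two versions of a course in different languages are interchangeable for some students and unrelated for others.

Hou, Zhou, Xu and Wu [1] capture this with a *personal dissimilarity* $D^x$ for every student context $x$. They also replace the Lipschitz condition on courses by the *weak Lipschitz condition* of [2], which is permissive about poor courses. With $d_X$ context features, context smoothness $\alpha$ and course dimension $d_C$, their tree algorithm has the regret bound

$$O\big(T^{\gamma}(\ln T)^{1-\gamma}\big),\qquad \gamma=1-\frac{1}{d_X/\alpha+d_C+3}. \tag{1}$$

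We prove three results on the limits of this model.

- **Minimax regret (Theorem 1).** For $\alpha\le1$, and more generally for any context metric, a fractional covering number determines the minimax regret, up to universal constants and the two-course regret. The dissimilarities need no symmetry, triangle inequality or tree, and the constants do not depend on the catalog size.
- **Running time (Theorem 2).** For finite context sets, this bound is attainable in polynomial time if either modelling choice is dropped. With both, unless NP = RP, efficient learners have regret $T/2$ on systems with minimax regret at most 2. The hard systems may be much larger than the horizon.
- **Smooth contexts (Theorem 3).** The exponent in (1) loses its dependence on $d_X$ as $\alpha\to\infty$. For uniform contexts and Hölder smoothness $\alpha>1$, the bound (1) is attainable if either choice is dropped. With both, and with dimension $d_C>0$ assumed for each student separately, smoothness beyond order two is useless.

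## II. Related Work

For a single metric on the arms, optimal regret exponents are known [2], [3]. Lu, Pál and Pál [4] and Slivkins [5] treat contexts. For a shared metric and $\alpha\le1$, their results already replace the 3 in (1) by 2, and we do not claim that exponent as new. Recent work gives instance-dependent bounds [6] and studies tree-structured similarity [7], again with one similarity structure on the arms. Hu, Kallus and Mao [8] show that higher smoothness in the context helps when there are finitely many arms. We know of no earlier result on the cost of combining the weak Lipschitz condition with personal dissimilarities.

The closest work to Theorem 1 is that of Hanneke and Wang [9] and Chen et al. [10]. They introduced the covering number we use, without contexts, and showed that it characterizes learnability. For general classes, their lower bounds are logarithmic in this number and their upper bounds are roughly linear. We close this gap for the classes of [1], with contexts and without logarithmic factors.

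Our algorithm combines subsampling of arms [11], unequal treatment of arms [12], and a bonus inversely proportional to the sample count, as in [13]. Lemma 2 is the change-of-measure argument of [14]. Theorem 2 uses a hardness theorem of Guruswami and Lee [15] and prefix pruning in the style of [16]. The exponent $d_X/2$ in Theorem 3 is familiar from the approximation of convex bodies [17].

## III. Problem Formulation

### A. System Model

A *system* consists of a context space $\mathcal X$, a finite catalog $\mathcal C$ and a family of dissimilarities. The learner knows the system and the horizon $T$. At time $t$ it sees $x_t\in\mathcal X$, recommends $c_t\in\mathcal C$, and receives a reward in $[0,1]$ with conditional mean $u(x_t,c_t)$. The function $u$ is unknown. Write

$$u^*(x)=\max_c u(x,c),\qquad \Delta_u(x,c)=u^*(x)-u(x,c).$$

As in the regret benchmark of [1], every course is available to every student, so we do not treat prerequisites. All maps are assumed Borel.

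### B. Context Model

Except in Section V-B, the space $\mathcal X$ carries a known metric $\rho$ and we make the following assumption.

**Assumption 1.** *For all $x,x',c$, we have $|u(x,c)-u(x',c)|\le\rho(x,x')$.*

The model of [1] with $\alpha\le1$ is the case $\mathcal X=[0,1]^{d_X}$ and $\rho(x,x')=L_X\|x-x'\|^\alpha$. Note that $\Delta_u(\cdot,c)$ is 2-Lipschitz.

### C. Course Model

A *dissimilarity* is any map $D^x:\mathcal C^2\to[0,\infty)$ with $D^x(c,c)=0$. It is *shared* if it does not depend on $x$.

**Assumption 2.** *One of the following holds for all $x,c,c'$:*

$$\Delta_u(x,c')-\Delta_u(x,c)\le\max\{\Delta_u(x,c),\,D^x(c,c')\}, \tag{W}$$

$$\Delta_u(x,c')-\Delta_u(x,c)\le D^x(c,c'). \tag{L}$$

Condition (W) is the weak Lipschitz condition of [1]. For symmetric $D^x$, condition (L) is the usual Lipschitz condition. Once one of them is fixed, we call $u:\mathcal X\times\mathcal C\to[0,1]$ *feasible* if it satisfies both assumptions.

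**Definition 1. (Dimension)** *The family has dimension $d_C$ with constant $A$ if, for every $x$ and $\varepsilon\in(0,1]$, the catalog has a partition into at most $A\varepsilon^{-d_C}$ sets on each of which $D^x\le\varepsilon$.*

We call this an $\varepsilon$-partition for $x$. The tree assumption of [1] supplies such partitions for $\sup_{x\in P}D^x$, where $P$ is a whole cell of contexts. Definition 1 asks for them only student by student.

**Definition 2. (Fractional cover)** *Let $\tau_x(\varepsilon)$ be the least total weight of a measure $w$ on $\mathcal C$ such that*

$$w\{c:\Delta_u(x,c)\le\varepsilon\}\ge1\quad\text{for every feasible }u. \tag{2}$$

This is a finite linear program, and $\tau_x(\varepsilon)\ge1$. Through Assumption 1, it also depends on the dissimilarities of students other than $x$.

### D. The Regret of Learning

The regret is $\mathbb E\sum_{t\le T}\Delta_u(x_t,c_t)$. The minimax regret $R^*(T)$ is its infimum over learners of its supremum over feasible $u$, reward distributions, and context sequences fixed in advance.

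Call $S\subseteq\mathcal X$ *$\varepsilon$-separated* if its pairwise distances exceed $\varepsilon$. Define

$$N(\varepsilon)=\sup_{S\ \varepsilon\text{-separated}}\ \sum_{z\in S}\tau_z(\varepsilon),\qquad \varepsilon_T=\sup\{\varepsilon\in(0,1]:N(\varepsilon)\ge\varepsilon^2T\}.$$

The function $N$ is nonincreasing. Define $N^0$ and $\varepsilon^0_T$ in the same way with $\tau_z$ replaced by 1. They depend only on the context space, and $T^{-1/2}\le\varepsilon_T^0\le\varepsilon_T$.

## IV. Contextual Random Shortlists

Our algorithm takes a scale $\varepsilon\in(0,1]$ with $N(\varepsilon)<\infty$ and fixes a maximal $\varepsilon$-separated set $S$. Each student is assigned to a point $z\in S$ within distance $\varepsilon$. Each $z$ runs its own copy of the subroutine in Fig. 1, with $\tau=\tau_z(\varepsilon)$ and $\nu=w/\tau$ for an optimal $w$ in (2).

> **Input:** a distribution $\nu$ on $\mathcal C$, $\tau\ge1$ and $\varepsilon\in(0,1]$.
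>
> 1. For $j=0,\dots,J=\lfloor\log_2(1/\varepsilon)\rfloor$, put $\varepsilon_j=2^j\varepsilon$ and draw $\lceil2\tau\rceil$ independent courses from $\nu$. Each draw is a separate *arm* of group $j$.
> 2. An arm of group $j$, used $s$ times with average reward $\hat\mu$, has index $\hat\mu+1/(\varepsilon_js)-\varepsilon_j$. An unused arm has index $+\infty$.
> 3. For each student, recommend an arm of largest index.

Fig. 1: Pseudocode for Shortlist

The later groups protect against an unlucky sample, and their exploration costs decrease geometrically.

**Lemma 1.** *Let $\mu:\mathcal C\to[0,1]$ and $\mu^*\in[0,1]$ satisfy $\nu\{\mu\ge\mu^*-\varepsilon\}\ge1/\tau$. Suppose every reward of a course $c$ has conditional mean within $\varepsilon$ of $\mu(c)$. Then for every $n$, Shortlist satisfies*

$$\mathbb E\sum_{t\le n}\big(\mu^*-\mu(c_t)\big)\le11\varepsilon n+54\tau/\varepsilon.$$

*Proof.* For an arm $a$, let $\Delta_a=\mu^*-\mu(a)$, and call $a$ good if $\Delta_a\le\varepsilon$. Each group independently lacks a good arm with probability at most $e^{-2}$. So there is no good arm with probability at most $e^{-2(J+1)}\le\varepsilon$, which contributes at most $\varepsilon n$.

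Otherwise let $g$ be the first group with a good arm, and let $a^*$ be such an arm. Then

$$\mathbb E[\varepsilon_g;\,g\text{ exists}]\le\varepsilon\sum_{j\ge0}(2e^{-2})^j\le1.4\varepsilon.$$

Condition on the draws. Let $Y_{a,s}$ be the sum of the first $s$ rewards of $a$ minus their conditional means, held constant after the last use of $a$. Put

$$Z=\sup_{s\ge1}\Big(-\frac{Y_{a^*,s}}s-\frac1{\varepsilon_gs}\Big)_+.$$

By Hoeffding's lemma, $\exp(-8zY_{a^*,s}-8z^2s)$ is a supermartingale for each $z>0$. The maximal inequality gives $\Pr(Z>z)\le e^{-8z/\varepsilon_g}$, so $\mathbb EZ\le\varepsilon_g/8$. The index of $a^*$ is always at least $\mu^*-\Lambda$, where $\Lambda=2\varepsilon+\varepsilon_g+Z$.

Averaging over the draws, arms with $\Delta_a\le2(\Lambda+\varepsilon)$ contribute at most $2(3+1.4\cdot\frac98)\varepsilon n\le10\varepsilon n$.

Any other arm $a$, of group $j$, can be used for the $(s+1)$-st time only if

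$$\frac{Y_{a,s}}s+\frac1{\varepsilon_js}\ge z_a:=\frac{\Delta_a}2+\varepsilon_j.$$

For $s>2/(\varepsilon_jz_a)$ this has probability at most $e^{-sz_a^2/2}$. The arm therefore contributes at most

$$\Delta_a\Big(1+\frac2{\varepsilon_jz_a}+\frac2{z_a^2}\Big)\le\frac9{\varepsilon_j}.$$

Each group has at most $3\tau$ arms, so these terms sum to at most $54\tau/\varepsilon$. □

The next lemma serves for both of our statistical lower bounds. Consider a finite set of *sites* $z$ with independent hidden variables $\theta_z$, which are also independent of the contexts. Each $\theta_z$ determines a set $B_z\subseteq\mathcal C$, with $\Pr(c\in B_z)\le1/\tau_z$ for every $c$.

A fixed rule *charges* each pair $(x,c)$ to one site $z$. The reward is Bernoulli with mean $b(x,c)+f(x,c)$, where $b\in[\frac14,\frac58]$ is fixed and $0\le f\le\delta\le\frac18$. The value $f(x,c)$ depends on the hidden variables only through $\theta_z$, and it vanishes unless $c\in B_z$. A round charged to $z$ is a *hit* if $c_t\in B_z$.

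**Lemma 2.** *For every learner, the expected number of hits among the first $n$ rounds charged to $z$ is at most $n\big(1/\tau_z+2\delta\sqrt{n/\tau_z}\big)$.*

*Proof.* Condition on the other hidden variables. Stop at the $n$-th round charged to $z$, or at time $T$ if that comes first. Let $H$ count the hits at $z$. Let $P_0$ be the law of the stopped history when $f$ is set to zero on pairs charged to $z$.

Since $P_0$ does not depend on $\theta_z$, the average of $\mathbb E_0H$ over $\theta_z$ is at most $n/\tau_z$. All means lie in $[\frac14,\frac34]$, so the chain rule gives $\mathrm{KL}(P_0\|P_{\theta_z})\le\frac{16}3\delta^2\,\mathbb E_0H$. Pinsker's inequality gives $\mathbb E_{\theta_z}H\le\mathbb E_0H+2\delta n\sqrt{\mathbb E_0H}$. Now average over $\theta_z$ and apply Jensen's inequality. □

**Theorem 1.** *Under Assumption 1 and either (W) or (L), every system satisfies $R^*(T)\le67\,T\varepsilon_T$. It satisfies $R^*(T)\ge T\varepsilon_T/96$ if $\varepsilon_T>2\varepsilon^0_T$, or if $\tau_x(\varepsilon)\ge2$ for all $x$ and all $\varepsilon<\varepsilon_T$. In particular, every system satisfies*

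$$\tfrac1{96}\,T\varepsilon_T\ \le\ R^*(T)+T\varepsilon^0_T\ \le\ 68\,T\varepsilon_T.$$

*Proof.* The upper bound is trivial if $\varepsilon_T=1$. Otherwise take $\varepsilon\in(\varepsilon_T,1]$ and apply Lemma 1 at each $z\in S$, with $\mu=u(z,\cdot)$ and $\mu^*=u^*(z)$. Replacing a student by $z$ changes each gap by at most $2\varepsilon$. The regret is therefore at most

$$13\varepsilon T+\frac{54}\varepsilon\sum_{z\in S}\tau_z(\varepsilon), \tag{3}$$

which is at most $67\varepsilon T$. Let $\varepsilon\downarrow\varepsilon_T$.

For the lower bound, take $\varepsilon<\varepsilon_T$, with $\varepsilon>2\varepsilon_T^0$ in the first case. Write $\tau_z=\tau_z(\varepsilon)$. Some finite $\varepsilon$-separated set $S$ has $\sum_{z\in S}\tau_z>\varepsilon^2T$. In the first case, $|S|\le N^0(\varepsilon/2)<\varepsilon^2T/4$. So in either case we may delete the points with $\tau_z<2$ and keep $\sum_{z\in S}\tau_z\ge\varepsilon^2T/2$.

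By linear programming duality, for each $z\in S$ there is a random feasible function $u_z$ such that $B_z=\{c:\Delta_{u_z}(z,c)\le\varepsilon\}$ contains each course with probability at most $1/\tau_z$. Draw these functions independently, and set

$$\phi_z(x)=\Big(1-\frac{2\rho(x,z)}\varepsilon\Big)_+,\qquad u(x,c)=\frac12+\frac18\sum_{z\in S}\phi_z(x)\big(\varepsilon-\Delta_{u_z}(x,c)\big)_+.$$

We check that $u$ is feasible. Each product in the sum is 4-Lipschitz in $x$, and at most one is nonzero at any point. Hence Assumption 1 holds.

Where all $\phi_z$ vanish, all gaps are zero. Elsewhere $\Delta_u(x,\cdot)=\lambda\min\{\Delta_{u_z}(x,\cdot),\varepsilon\}$ with $\lambda=\phi_z(x)/8\le1$. If $\Delta_{u_z}(x,c)\ge\varepsilon$, the left side of (W) or (L) is nonpositive. Otherwise the required inequality follows by multiplying the one for $u_z$ by $\lambda$.

Choose integers $0\le n_z\le\tau_z/\varepsilon^2$ with $T/3\le\sum_zn_z\le T$. This is possible because $\lfloor y\rfloor\ge2y/3$ for $y\ge2$. Let each $z$ arrive $n_z$ times, and fill any remaining rounds arbitrarily.

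Apply Lemma 2 with $\delta=\varepsilon/8$, charging $(x,c)$ to $z$ whenever $\phi_z(x)>0$. At most $3n_z/4$ of the rounds at $z$ are hits in expectation, and each other round costs $\varepsilon/8$. The average regret is thus at least $\varepsilon T/96$. Let $\varepsilon\uparrow\varepsilon_T$. □

For two courses at dissimilarity 1, we have $\tau_x(\varepsilon)=2$ for all $\varepsilon<1$, and so $\varepsilon_T\le\sqrt2\,\varepsilon_T^0$. Thus the additive term $T\varepsilon^0_T$ has the order of the two-course minimax regret.

In an $\varepsilon$-partition for $x$, the set containing an optimal course is entirely $\varepsilon$-optimal. Placing unit weight on one course per set gives $\tau_x(\varepsilon)\le A\varepsilon^{-d_C}$. For $\alpha\le1$, Theorem 1 therefore improves (1) to $O(T^{1-1/(d_X/\alpha+d_C+2)})$. The next section exhibits systems with $\tau_x(\varepsilon)\le2$ for which every such partition is arbitrarily large.

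## V. The Price of the Weak Lipschitz Condition

### A. Running Time

In this subsection $\mathcal X$ is finite, and $\rho$ and the $D^x$ are given as tables of rationals. A learner is *efficient* if it is a randomized algorithm that runs, on every feedback sequence, in time polynomial in $T$ and the size of its input.

We use the following consequence of the main theorem of Guruswami and Lee [15]. An *independent set* of a hypergraph is a set of vertices containing no edge.

**Fact.** *For all fixed $k\ge2$ and $\zeta>0$, there is a polynomial-time map from Boolean formulas to $2k$-uniform hypergraphs with the following properties.*

- *(YES) If the formula is satisfiable, the vertices have a $k$-coloring in which every edge contains every color.*
- *(NO) Otherwise, there is a probability measure on the vertices under which every independent set has measure at most $\zeta$.*

**Theorem 2.**

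*(a) Under (L), or under (W) with a shared dissimilarity, an efficient learner has regret at most $134\,T\varepsilon_T$ on every system.*

*(b) Under (W), unless NP = RP, the following holds for every $T\ge2$ and every efficient learner. There is a system with $R^*(T)\le2$ and $T\varepsilon_T\le\sqrt{2T}$ on which the learner's worst-case regret is at least $T/2$. Its contexts lie in $[0,1]$ with the usual distance, and each $D^x$ is a $\{0,1\}$-valued pseudometric.*

*Proof of (a).* Fix $x$ and $c$. We first compute the pointwise largest gap function at $x$ among feasible functions for which $c$ is optimal at $x$.

Under (L), form a digraph on $\mathcal X\times\mathcal C$. It has arcs $(y,a)\to(y,a')$ of length $D^y(a,a')$ and arcs $(y,a)\to(y',a)$ of length $\rho(y,y')$. Let $\Gamma$ be the distance from $(x,c)$.

Under (W) with a shared $D$, give a walk from $c$ the initial value 0. Along a step $a\to a'$, update its value $g$ to $g+\max\{g,D(a,a')\}$. Let $\Gamma(y,a)$ be the least value of a walk to $a$, for every $y$. The updates are monotone and never decrease the value, so the Bellman–Ford iteration computes $\Gamma$.

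In both cases, induction along paths gives $\Delta_u(x,\cdot)\le\Gamma(x,\cdot)$ whenever $c$ is optimal at $x$. Also $(1-\Gamma)_+$ is feasible, with gap function $\min\{\Gamma(x,\cdot),1\}$ at $x$. So for $\varepsilon<1$, program (2) reduces to one explicit constraint per course and can be solved in polynomial time.

For each $\varepsilon=2^{-i}\in[T^{-1/2},1)$, build a maximal separated set greedily, and use the scale that minimizes (3). If $\varepsilon_T<1/2$, one of these scales lies in $(\varepsilon_T,2\varepsilon_T]$, which gives the bound. Otherwise the bound is trivial. □

*Proof of (b).* Fix $T$, and put $k=4T$, $n=8T$ and $\zeta=1/(2kT)$. Let $H_1,\dots,H_n$ be hypergraphs produced by the Fact, and let $(V,E)$ be their disjoint union.

*The system.* Put $\eta=1/(8T|E|)$. Let $\ell$ be the least even integer with $2^\ell\eta\ge1$, and let $\sigma=\eta4^{-\ell}/12$. The courses are the pairs $(v,j)$ with $v\in V$ and $0\le j\le\ell$.

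Number the edges from 0. The $i$-th edge $e$ has two students, $x_e=2i\eta$ and $x'_e=x_e+\sigma$. Each student partitions the catalog into classes, with dissimilarity 0 within a class and 1 between classes.

- For $x_e$, the classes are the pairs $\{(v,j),(v,j+1)\}$ with $j<\ell$ even, together with the single class $\{(v,\ell):v\in V\}$. For $v\in e$, however, the pair $\{(v,0),(v,1)\}$ is split into singletons.
- For $x'_e$, the classes are the pairs $\{(v,j),(v,j+1)\}$ with $j$ odd, together with the singletons $\{(v,0)\}$.

The system has polynomial size. Condition (W) says exactly that gaps within a class differ by a factor of at most 2.

*If some $H_i$ is a NO instance, the minimax regret is small.* Fix a feasible $u$, and let $U$ be the set of $v$ such that $(v,0)$ has gap at most $1/T$ for every student. The context space has diameter at most $1/(4T)$. Hence $v\in U$ as soon as $(v,0)$ has gap at most $\eta$ for one student.

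Fix an edge $e$ and a course that is optimal for $x_e$. If this course is $(v,0)$ with $v\in e$, then $U$ meets $e$.

Otherwise, every $(v,0)$ with $v\notin e$ can be reached from it in at most $2\ell+1$ moves, each within a class of $x_e$ or of $x'_e$. A move raises the gap at $x_e$ from $g$ to at most $2(g+2\sigma)+2\sigma$. The final gap is at most $6\sigma\cdot2^{2\ell+1}=\eta$, so $U\supseteq V\setminus e$.

Thus $V\setminus U$ is independent or has at most $2k$ vertices. Singletons are independent, so in both cases $V\setminus U$ has mass at most $2k\zeta=1/T$ under the measure of $H_i$. Recommending $(v,0)$ with $v$ drawn from that measure has regret at most 2. Moreover $N(\varepsilon)\le2$ for $\varepsilon\ge1/T$, so $T\varepsilon_T\le\sqrt{2T}$.

*Every vertex cover gives a feasible function.* Let $U\subseteq V$ meet every edge, and choose $v_e\in U\cap e$ for each $e$. Set

$$u(x,(v,j))=\begin{cases}(1-2^j\eta)_+&v\in U,\\0&v\notin U,\end{cases}$$

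except that $(v_e,0)$ has mean 1 for the students $x_e$ and $x'_e$. That course is a singleton class for both students, so (W) holds.

Students of the same edge have equal means. Students of different edges are at least $\eta$ apart, and their means differ by at most $\eta$. Hence $u$ is feasible. Every course $(v,j)$ with $v\notin U$ has reward 0 and gap 1.

*A good learner must visit a lone NO instance.* Suppose an efficient learner has worst-case regret below $T/2$ whenever some $H_i$ is a NO instance. Run it with one student arriving $T$ times and with all rewards equal to 0. Let $p_i$ be the probability that it recommends some $(v,j)$ with $v$ in $H_i$. Then $\sum_ip_i\le T$.

Suppose $H_i$ is the only NO instance. Let $U$ consist of all vertices of $H_i$ and all vertices of one uniformly random color in the other hypergraphs. This set meets every edge.

The all-zero run avoids $U$ with probability at least $1-p_i-T/k$. When it does, it coincides with the run on the feasible function just constructed, and the regret is $T$. Therefore $p_i>1/4$.

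On the other hand, $\min_ip_i\le T/n=1/8$. Estimate every $p_i$ to within $1/16$ by simulation and choose the smallest estimate. In polynomial time, with exponentially small error probability, this finds an index with $p_i\le1/4$. For that index, $H_i$ is not the only NO instance.

*Deciding satisfiability.* Given a formula, maintain a list of prefixes of assignments, starting with the empty prefix. At each stage, extend every prefix by one bit in both ways. Then, while the list has at least $n$ members, prune it as follows.

Choose $n$ members. Let $H_i$ be the image of a formula stating that one of these members, other than the $i$-th, extends to a satisfying assignment. Find an index $i$ as above and delete the $i$-th member.

If the deleted member were the only extendable one among the $n$, then $H_i$ would be the only NO instance. So for a satisfiable formula, with high probability an extendable prefix always survives. Finally, test the fewer than $n$ complete assignments that remain. This is an RP algorithm for satisfiability. □

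### B. Smooth Contexts

Read literally, the context condition of [1] makes $u$ constant in $x$ when $\alpha>1$. We give $\alpha>1$ its standard meaning instead. Let $r=\lceil\alpha\rceil-1$.

**Assumption 3.** *The contexts are independent and uniform on $[0,1]^{d_X}$. For each $c$, the partial derivatives of $u(\cdot,c)$ of orders $1,\dots,r$ are bounded by $L_X$, and those of order $r$ are $(\alpha-r)$-Hölder with constant $L_X$.*

In this subsection, Assumption 3 replaces Assumption 1. Constants may depend on $\alpha,L_X,d_X,d_C$ and $A$, but not on $T$ or the catalog.

**Theorem 3.** *Let $\alpha>1$, $L_X>0$, $d_C>0$ and $A\ge A_0(d_X,d_C)$. Consider systems of dimension $d_C$ with constant $A$, under Assumption 3.*

*(a) Under (W), the supremum of the minimax regret over these systems is*

$$\Theta\Big(T^{\,1-\frac1{d_X/\beta+d_C+2}}\Big),\qquad\beta=\min\{\alpha,2\}.$$

*For $\alpha\ge2$, the lower bound holds with rewards that are affine in the context.*

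*(b) Under (L), or under (W) with a shared dissimilarity, the minimax regret satisfies (1).*

*Proof of the lower bound in (a).* Divide the context cube into $M=h^{-d_X}$ cubes of side $h$, and take their centers as sites. Say that $z$ is *near* $x$ if $\|x-z\|_\infty<h$. At most $2^{d_X}$ sites are near any $x$.

Put $\delta=\kappa h^\beta/4$ for a small constant $\kappa$, and let $K=\lceil\delta^{-d_C}\rceil$. The courses are the pairs $(z,a)$ with $a\in\{1,\dots,K\}$. Each site hides an independent uniform label $a_z$.

If $\alpha\ge2$, set

$$u(x,(z,a))=\tfrac12+\kappa\big(2\langle x,z\rangle-\|z\|^2\big)+\delta\,\mathbb 1\{a=a_z\}.$$

This is affine in $x$. Its gaps are $G_x(z)+\delta\,\mathbb 1\{a\ne a_z\}$, where

$$G_x(z)=\kappa\big(\|x-z\|^2-\min_{z'}\|x-z'\|^2\big).$$

Near sites have $G_x(z)\le4d_X\delta$, and the other sites have $G_x(z)\ge3\delta$.

Student $x$ sorts the courses into classes, each with a *height* that bounds its gaps. Each course of a near site is a class of height $(4d_X+1)\delta$. For $g_j=3\delta(3/2)^j$ with $j\ge0$, the remaining courses with $G_x(z)\in[g_j,g_{j+1})$ form one class of height $2g_j$. Their gaps lie in $[g_j,2g_j]$.

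If $\alpha<2$, fix a smooth function $\phi$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]^{d_X}$ and supported in $(-1,1)^{d_X}$. Set

$$u(x,(z,a))=\tfrac12+\delta\,\phi\big((x-z)/h\big)\mathbb 1\{a=a_z\}. \tag{4}$$

Courses of near sites are again singleton classes. All other courses have gap $\delta$ and form one class. All heights are $\delta$.

In both cases Assumption 3 holds for small $\kappa$. Let $D^x(c,c')$ be 0 within a class, and otherwise the larger of the two heights. This does not depend on the hidden labels. Condition (W) holds within a class because its gaps differ by a factor of at most 2. It holds across classes because $\Delta_u(x,c')\le D^x(c,c')$.

To obtain an $\varepsilon$-partition, merge all classes of height at most $\varepsilon$. This leaves $O(1+\log(1/\varepsilon))$ sets, plus at most $2^{d_X}K$ singletons when $\varepsilon<(4d_X+1)\delta$. The total is at most $A_0\varepsilon^{-d_C}$ for a constant $A_0(d_X,d_C)$.

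Charge each round to the site of the recommended course, and let $B_z=\{(z,a_z)\}$. A round costs at least $\delta$ unless it is a hit at a site near $x_t$.

Put $Q=32\cdot4^{d_X}$ and $n=\lceil QT/M\rceil$. Let $1/h$ be the least integer for which $MK/\delta^2\ge C_1T$, where $C_1$ is a large constant. Then $\delta\asymp T^{-1/(d_X/\beta+d_C+2)}$, and $M\le T$ for large $T$. By Lemma 2, the expected number of hits among the first $n$ rounds of each site, summed over sites, is at most

$$2QT\big(1/K+2\sqrt{2Q/C_1}\big)\le T/4$$

for large $C_1$ and $T$.

At most $M/Q$ sites are charged more than $n$ times. Let $m_z$ count the arrivals near $z$. It is binomial with mean at most $\lambda=2^{d_X}T/M$, and $\lambda\ge1$, so $\mathbb Em_z^2\le2\lambda^2$. By the Cauchy–Schwarz inequality, the expected number of arrivals near these sites is at most

$$\sqrt{(M/Q)\cdot2M\lambda^2}=T/4.$$

So at least $T/2$ rounds cost at least $\delta$ in expectation, and the regret is at least $\delta T/2$. □

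*Proof of the upper bound in (a).* Put $\varepsilon=T^{-1/(d_X/\beta+d_C+2)}$ and $h=\varepsilon^{1/\beta}$. We may assume $h<1/2$. Use a uniformly shifted grid of side $h$. The *anchor* $y$ of a cell is the point of the context cube closest to the cell's lower corner.Take one course from each set of an $\varepsilon$-partition for $y$. One of these courses, $c_y$, is $\varepsilon$-optimal at $y$. In the cell, run Shortlist with $\nu$ uniform on these courses and $\tau$ equal to their number.

Condition on the shift and the sequence of cells visited. Lemma 1 then applies with $\mu(c)$ the cell average of $u(\cdot,c)$ and $\mu^*=\mu(c_y)$. The regret against the policy $x\mapsto c_{y(x)}$ is

$$O\big(\varepsilon T+h^{-d_X}\varepsilon^{-d_C-1}\big)=O(\varepsilon T).$$

It remains to show that this policy has expected gap $O(\varepsilon)$. The functions $u(\cdot,c)$ and $u^*$ are Lipschitz, so the gap is always at most $\varepsilon+O(h)$. Contexts outside $\Omega=[2h,1]^{d_X}$ therefore contribute $O(\varepsilon+h^2)$.

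For $x\in\Omega$, the offset $v=y(x)-x$ is uniform on $(-h,0]^{d_X}$, independently of $x$. Bounding the second difference of $u(\cdot,c_y)$ gives

$$u(x,c_y)\ge2u(y,c_y)-u(x+2v,c_y)-O(h^\beta)\ge2u^*(x+v)-u^*(x+2v)-O(\varepsilon).$$

With $g(x)=u^*(x+v)-u^*(x)$, this reads

$$\Delta_u(x,c_y)\le g(x+v)-g(x)+O(\varepsilon).$$

For fixed $v$, the integral of $g(x+v)-g(x)$ over $\Omega$ equals $\int_{\Omega+v}g-\int_\Omega g$. This is $O(h^2)$, because $|g|=O(h)$ and the two domains differ by a set of volume $O(h)$. Finally, $h^2\le\varepsilon$. □

*Proof of (b).* Put $\varepsilon=(\ln T/T)^{1-\gamma}$, and divide the contexts into cubes of side $h\asymp\varepsilon^{1/\alpha}$. In each cube, take a scaled copy $y_1,\dots,y_p$ of a fixed interpolation set for polynomials of degree at most $r$. Its Lagrange polynomials $\lambda_j$ are bounded on the cube by a constant.

Assume (L). Let $\pi_j(c)$ be a fixed representative of the set containing $c$ in an $\varepsilon$-partition for $y_j$. Taylor's theorem and (L) give, for every course $c$ and every $x$ in the cube,

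$$u(x,c)=\sum_{j=1}^p\lambda_j(x)\,u\big(y_j,\pi_j(c)\big)+O(\varepsilon). \tag{5}$$

Only $O(\varepsilon^{-d_C})$ unknown values occur on the right.

Let $X$ be uniform on the cube. There is a polynomial $w_j$ with $\mathbb E[w_j(X)q(X)]=q(y_j)$ for every polynomial $q$ of degree at most $r$. By scaling, it can be taken bounded on the cube by a constant. So when $c'$ is recommended, the reward multiplied by $w_j(X)$ has mean $u(y_j,c')+O(\varepsilon)$.

Use the first students of each cube to estimate each unknown value in (5) from $\lceil\varepsilon^{-2}\ln T\rceil$ such samples. For later students, maximize the estimate of (5). By Hoeffding's inequality, all completed estimates have error $O(\varepsilon)$ with probability $1-O(1/T)$. The regret is

$$O\big(\varepsilon^{-d_X/\alpha-d_C-2}\ln T+\varepsilon T\big),$$

which is (1).

Under (W) with a shared dissimilarity, the representatives of a single $\varepsilon$-partition contain an $\varepsilon$-optimal course for every student. Restrict the catalog to them and use the same procedure with $\pi_j(c)=c$. □

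### C. Theoretical Comparison

Table I collects the two separations.

TABLE I: Effect of the Two Modelling Choices

| Course condition | Dissimilarity | Regret $O(T\varepsilon_T)$ by an efficient learner | Bound (1) in the setting of Theorem 3 |
|---|---|---|---|
| Lipschitz | personal or shared | attainable | attainable |
| weak Lipschitz | shared | attainable | attainable |
| weak Lipschitz | personal | impossible unless NP = RP | attainable exactly when $d_X(\frac12-\frac1\alpha)\le1$ |

Equation (5) explains the last column. It evaluates a course through students for whom that course is poor, and (W) gives too little information there.

Theorem 3 assumes the dimension bound student by student, so it does not contradict [1], which assumes it over whole context cells. It shows that for $d_X(\frac12-\frac1\alpha)>1$, this assumption can be relaxed under the Lipschitz condition but not under the weak one.

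## VI. Conclusion

Under a context metric, a fractional covering number gives the minimax regret for every family of personal dissimilarities on a finite catalog, up to universal constants and the two-course regret. Combining personal dissimilarities with the weak Lipschitz condition puts this regret beyond efficient learners unless NP = RP. For uniform contexts, the same combination removes the worst-case benefit of smoothness beyond order two.

We have not determined the exact exponent under (L) for $\alpha>2$. Construction (4) satisfies (L) and works for every $\alpha>1$ with $\delta\asymp h^\alpha$. Together with Theorem 3(b), it places that exponent between $1-1/(d_X/\alpha+d_C+2)$ and $\gamma$.
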